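# The Query Complexity of Gaussian Variational Inference for Strongly Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moments of projected Gaussian Stein variational gradient descent (SVGD) converge exponentially fast to those of the reverse-KL optimal Gaussian, even with $d+1$ particles, provided that Gaussian averages of $\nabla V$ and $\nabla^2V$ are supplied exactly. We determine the cost of finding this Gaussian when the potential can only be queried at points. Let $\pi\propto e^{-V}$ on $\mathbb R^d$ have a known mode and satisfy $I\preceq\nabla^2V\preceq\kappa I$. Assume $\kappa\ge2$, $\varepsilon\le1$, and that $d$ is large and at least $\log^{12}(\kappa d/\varepsilon)$. Up to powers of this logarithm, the worst-case number of exact gradient queries that a randomized algorithm needs for KL suboptimality $\varepsilon$ is $d(d+\kappa)/\varepsilon$. With Hessians or any higher derivatives it is $d\kappa/\varepsilon$, again up to logarithms. For fixed $\kappa$ and polynomially small $\varepsilon$ no logarithms are lost: value, gradient, and Hessian queries have complexities of exact order $d^3/\varepsilon$, $d^2/\varepsilon$, and $d/\varepsilon$. The upper bounds use a natural-gradient precision update and a randomly truncated Cholesky estimator. The lower bounds hold against adaptive algorithms and hide the optimal covariance behind a random polynomial or a family of random slabs.

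## 1 Introduction and prior problem

This section describes the question that exact-moment analyses leave open and lists the ingredients of our answer. Precise statements are in Section 2.

Gaussian variational inference replaces a target $\pi\propto e^{-V}$ by the Gaussian $\rho_*$ that minimizes $\mathrm{KL}(\cdot\|\pi)$. Liu, Ghosal, Balasubramanian, and Pillai [15] developed SVGD with a bilinear kernel as a particle method for this task. The manuscript [1] proves uniform-in-time convergence of the projected particle system for strongly log-concave targets. There, the empirical moments converge exponentially fast to those of $\rho_*$ at the minimal particle number $d+1$, with no assumption on third derivatives.

That system is driven by the Gaussian averages $\mathbb E\nabla V$ and $\mathbb E\nabla^2V$, which [1] assumes are evaluated exactly. Estimated moments and dimension dependence are explicitly outside its scope. An implementation sees $V$ only at finitely many points. One might hope that well-placed or interacting particles preserve much of the fast convergence. This leads to the following question.

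**Problem 1.1** (Gaussian variational inference without exact moments). Under only $I\preceq\nabla^2V\preceq\kappa I$, how many evaluations of $V$ or its derivatives are necessary and sufficient to approximate $\rho_*$ to accuracy $\varepsilon$?

Stochastic methods with Hessian samples achieve leading order $\kappa d/\varepsilon$ [13]. This becomes $\kappa d^2/\varepsilon$ if each Hessian is assembled from $d$ Hessian–vector products. In the other direction, Park, Jang, and Chen [19] prove a lower bound $\kappa^{1-o(1)}$ at fixed accuracy. In high dimension, we close the gap for gradient and higher-order queries in all three parameters, up to logarithms:

1. an affine-invariant Lyapunov function controls a stochastic precision update under the Hessian bounds alone;
2. a positive semidefinite estimator replaces a Hessian sample by about $1+d/\kappa$ gradients instead of $d$;
3. a tensor interpolation identity shows that $d^2/\varepsilon$ gradients are necessary already for $\kappa=2$; and
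4. a random-slab potential shows that $\kappa d/\varepsilon$ queries are necessary for every local oracle.

In particular, the condition number affects the gradient complexity at most logarithmically until it exceeds the dimension.

## 2 Model and main results

Here we fix the oracle model and state the complexity theorem, its three components, and a consequence for particle methods.

Throughout, $\kappa\ge2$ and

$$\mathcal V_{d,\kappa}=\{V\in C^2(\mathbb R^d): I\preceq\nabla^2V\preceq\kappa I,\ \nabla V(0)=0\}.$$

General bounds $\alpha I\preceq\nabla^2V\preceq\beta I$ reduce to these by scaling. The letters $C,c,d_0$ denote positive absolute constants, and $Z\sim\mathcal N(0,I)$. The space $\mathrm{Sym}(d)$ and all tensor spaces carry the Frobenius inner product. Put

$$m(\mu,\Sigma)=\mathbb E_{\mathcal N(\mu,\Sigma)}\nabla V,\qquad \Gamma(\mu,\Sigma)=\mathbb E_{\mathcal N(\mu,\Sigma)}\nabla^2V .$$

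Let $\rho_*=\mathcal N(\mu_*,\Sigma_*)$ be the optimal Gaussian. For a Gaussian $\rho$, write $\Delta(\rho)=\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\rho_*\|\pi)$. We use the standard facts [14; 1, Section 4] that $\rho_*$ is unique and

$$m(\mu_*,\Sigma_*)=0,\qquad \Gamma(\mu_*,\Sigma_*)=\Sigma_*^{-1},\qquad W_2^2(\rho,\rho_*)\le2\Delta(\rho). \tag{2.1}$$

In particular $\kappa^{-1}I\preceq\Sigma_*\preceq I$.

A *query of order $k$* at $x$ returns $V(x),\dots,\nabla^kV(x)$ exactly. For $k>2$ we restrict the class to its $C^k$ members. Algorithms are measurable, may be randomized and adaptive, and may compute freely between queries. Let $Q_k(d,\kappa,\varepsilon)$ be the least $N$ for which some algorithm makes at most $N$ queries of order $k$ and, for every $V\in\mathcal V_{d,\kappa}$, returns a Gaussian $\hat\rho$ with $\Delta(\hat\rho)\le\varepsilon$ with probability at least $2/3$. Set

$$L=\log(\kappa d/\varepsilon).$$

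**Theorem 2.1** (Query complexity). *If $0<\varepsilon\le1$ and $d\ge\max(d_0,L^{12})$, then*

$$cL^{-11}\,\frac{d(d+\kappa)}{\varepsilon}\le Q_1\le CL\,\frac{d(d+\kappa)}{\varepsilon},\qquad cL^{-11}\,\frac{d\kappa}{\varepsilon}\le Q_k\le C\,\frac{d\kappa}{\varepsilon}\quad(k\ge2).$$

*Moreover, fix $\kappa\ge2$ and $b>0$. For all sufficiently large $d$ and all $\varepsilon\in[d^{-b},1]$,*

$$Q_0\asymp d^3/\varepsilon,\qquad Q_1\asymp d^2/\varepsilon,\qquad Q_2\asymp d/\varepsilon,$$

*with constants depending only on $\kappa$ and $b$.*

This is immediate from the next three theorems. The first holds in every dimension.

**Theorem 2.2** (Upper bounds). *If $0<\varepsilon\le d/\log(e\kappa)$, then*

$$Q_2\le\frac{C\kappa d}{\varepsilon},\qquad Q_1\le\frac{Cd\{\kappa+d\log(e\kappa)\}}{\varepsilon},\qquad Q_0\le\frac{Cd^2\{\kappa+d\log(e\kappa)\}}{\varepsilon}.$$

Both lower bounds use only even $C^\infty$ potentials. Both remain valid if success is weakened to $W_2^2(\hat\rho,\rho_*)\le2\varepsilon$.

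**Theorem 2.3** (Cost of dimension). *Let $d\ge d_0$, $e^{-\sqrt d}\le\varepsilon\le1$, and $\lambda=\log(d/\varepsilon)/\log d$. Then*

$$Q_k(d,\kappa,\varepsilon)\ge Q_k(d,2,\varepsilon)\ge c\lambda^{-6}\,\frac{d^{3-k}}{\varepsilon},\qquad k=0,1,2 .$$

*The bound for $k=1$ persists if each query also returns one Hessian–vector product in a chosen direction.*

**Theorem 2.4** (Cost of conditioning). *Let $0<\varepsilon\le1$ and $d\ge\max(d_0,L^{12})$. For every $k$,*

$$Q_k(d,\kappa,\varepsilon)\ge cL^{-11}\,\frac{\kappa d}{\varepsilon}.$$

*The bound persists if a query returns the entire germ of $V$ at the query point.*

The proof of Theorem 2.3 also gives the cost of the exact-moment assumption.

**Corollary 2.5** (Exact moments and particle schemes). *Under the assumptions of Theorem 2.3, the following hold for methods that succeed with probability $2/3$ on every $V\in\mathcal V_{d,2}$.*

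1. *Estimating the single matrix $\Gamma(0,I)$ to squared Frobenius error $\varepsilon$ requires $c\lambda^{-6}d^2/\varepsilon$ gradient queries.*
2. *Suppose a scheme moves $n$ particles for $T$ steps, with one gradient query per particle and step. If the Gaussian with its final empirical moments is within squared $W_2$ distance $2\varepsilon$ of $\rho_*$, then $nT\ge c\lambda^{-6}d^2/\varepsilon$, whatever the kernel, step sizes, and initial design.*

*Remark 2.6 (Scope).* We count exact queries in the worst case over the class, and the covariance of the approximation is unrestricted. Arithmetic cost and numerical precision are not counted. For value queries, the bounds are claimed to match only at fixed $\kappa$.

## 3 Proof overview

We outline the main ideas before giving the proofs in Sections 4–7.

The algorithm updates the mean by a Euclidean stochastic gradient step and the precision by averaging in a Hessian estimate. With $A=\Sigma^{1/2}$ and $T=(A^{-1}\Sigma_*A^{-1})^{1/2}$, progress is measured by

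$$\tfrac12|\mu-\mu_*|^2+2\{\operatorname{tr}(T-I)-\log\det T\}.$$

This quantity contracts at a rate independent of $\kappa$. The noise is the whitened Hessian $A\nabla^2V A$. It has norm $O(\kappa)$ and, on average over time, trace $O(d)$. Its second moment is therefore $O(\kappa d)$, and $O(\kappa d/\varepsilon)$ steps suffice (Section 4).

A positive matrix with trace $d$ has only $O(d/\kappa)$ eigenvalues of order $\kappa$. A randomly truncated Cholesky factorization exploits this. It is unbiased and obeys the same second-moment bound, with about $1+d/\kappa$ matrix–vector products. Finite differences at a random scale supply these products without a modulus of continuity for the Hessian (Section 5).

For the first lower bound, we add a small random quadratic form and a larger random polynomial of higher degree to a quadratic potential. The polynomial has almost no effect on Gaussian averages. It can nevertheless imitate the quadratic form at every queried point, at a total cost bounded by the number of scalars observed (Section 6).

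For the second, we place curvature nearly $\kappa$ outside each of about $d^2/\varepsilon$ random slabs. The optimal covariance depends on all of them, while a query discovers only $O(d/\kappa)$ new ones on average (Section 7).

## 4 A Lyapunov function for the precision update

This section analyzes the iteration for an abstract estimator of the two Gaussian averages.

A *state* is a pair $(\mu,\Sigma)$ with $\kappa^{-2}I\preceq\Sigma\preceq2I$. At a state, write

$$A=\Sigma^{1/2},\quad G=A\Gamma A,\quad \tau=\operatorname{tr}G,\quad v=\mu-\mu_*,\quad T=(A^{-1}\Sigma_*A^{-1})^{1/2},$$

$$\ell=-\log\det T,\qquad \Psi=\operatorname{tr}(T-I)+\ell,\qquad \Phi=\tfrac12|v|^2+2\Psi,$$

and $\Delta=\Delta(\mathcal N(\mu,\Sigma))$. Then $0\prec T\preceq\kappa I$ and $\Psi\ge0$. The scalar inequality $|\log x|\le x-\log x$ gives

$$|\ell|\le d+\Psi\le d+\Phi/2. \tag{4.1}$$

**Lemma 4.1** (Drift). *At every state,*

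$$m^\top v+\operatorname{tr}[(G-I)(I-T)]\ge\Delta+\Psi+\tfrac12|v|^2. \tag{4.2}$$

*Proof.* Couple $X=\mu+AZ$ with $X_*=\mu_*+ATZ\sim\rho_*$. Gaussian integration by parts gives $\mathbb E[\nabla V(X)Z^\top]=\Gamma A$. Since $\mathbb E|X-X_*|^2\ge|v|^2$, strong convexity yields

$$\mathbb EV(X_*)\ge\mathbb EV(X)-m^\top v+\operatorname{tr}[G(T-I)]+\tfrac12|v|^2 .$$

Insert $\Delta=\mathbb EV(X)-\mathbb EV(X_*)+\log\det T$ and rearrange. □

Let $0<h\le1/2$. Call a random pair $(\hat m,\hat G)\in\mathbb R^d\times\mathrm{Sym}(d)$ *$h$-admissible* at a state if

$$\begin{gathered}\tfrac12\Sigma\preceq\hat G\preceq\kappa^2\Sigma,\qquad |\mathbb E\hat m-m|\le h,\qquad\|\mathbb E\hat G-G\|_{\mathrm F}\le h,\\ \mathbb E|\hat m|^2\le100\kappa(d+\tau+\Delta),\qquad \mathbb E\|\hat G-I\|_{\mathrm F}^2\le100\kappa(d+\tau).\end{gathered} \tag{4.3}$$

One step of the algorithm is

$$\mu^+=\mu-h\hat m,\qquad(\Sigma^+)^{-1}=(1-h)\Sigma^{-1}+hA^{-1}\hat GA^{-1}. \tag{4.4}$$

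By the first condition in (4.3), $(\mu^+,\Sigma^+)$ is again a state.

**Lemma 4.2** (One step). *With $\eta=200\kappa h$,*

$$\mathbb E\Phi^+\le\Phi-h(\Delta+\Phi/2)+h\eta(d+\tau+\Delta), \tag{4.5}$$

$$\mathbb E\ell^+\le\ell-\tfrac h2(\tau-d)+h\eta(d+\tau). \tag{4.6}$$

*Proof.* Put $D=h(\hat G-I)\succeq-\frac12I$. The matrix $(T^+)^2$ is similar to $\Sigma_*(\Sigma^+)^{-1}$, and hence to $T(I+D)T$. Concavity of $X\mapsto\operatorname{tr}X^{1/2}$ and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ give

$$\operatorname{tr}T^+\le\operatorname{tr}T+\tfrac12\operatorname{tr}(DT),\qquad \ell^+\le\ell-\tfrac12\operatorname{tr}D+\tfrac12\|D\|_{\mathrm F}^2 .$$

The second inequality and (4.3) prove (4.6). Together, the two inequalities give

$$\Phi^+\le\Phi-h\{\hat m^\top v+\operatorname{tr}[(\hat G-I)(I-T)]\}+h^2\{\tfrac12|\hat m|^2+\|\hat G-I\|_{\mathrm F}^2\}.$$

Take expectations. The biases change the first bracket by at most

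$$h|v|+h\kappa\sqrt d\le\tfrac14|v|^2+2h\kappa d.$$

Now (4.2), (4.3), and $\Psi+\frac14|v|^2=\Phi/2$ prove (4.5). □

Start from $(0,I)$ and run epochs $i=0,1,\dots$. Epoch $i$ consists of $n_i=2^i\lceil51200\kappa\rceil$ steps of size $h_i=16/n_i$, each with a fresh admissible estimate. It returns one of its first $n_i$ states, chosen uniformly, and the next epoch starts there. Thus $\eta_i=200\kappa h_i\le2^{-i}/16$. Put

$$a_i=4^{-i}d\log(e\kappa)+2^{2-i}d .$$

**Proposition 4.3** (Convergence). *The state returned by epoch $i$ satisfies $\mathbb E(\Delta+\Phi)\le a_{i+1}$. The average of $\mathbb E\tau$ over the steps of epoch $i$ is at most $C(d+a_i)$.*

*Proof.* Since $x^\top\nabla V(x)\ge|x|^2$, (2.1) gives $|\mu_*|^2\le\mathbb E[X_*^\top\nabla V(X_*)]=d$ for $X_*\sim\rho_*$. At the initial state, $T=\Sigma_*^{1/2}$ and $2\Psi\le d\log\kappa$. Hence $\Phi\le a_0$ there. All expectations below are finite: $\tau$ and $\Psi$ are bounded on states, and $\Delta$ grows at most quadratically in $v$.

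Consider epoch $i$. Let $a$ and $b$ be the values of $\mathbb E\Phi$ before its first step and after its last step. Let bars denote expectations averaged over its steps. Summing (4.6) and using (4.1),

$$7\bar\tau\le11d+(a+b)/2,\qquad\text{so}\qquad\bar\tau\le2d+(a+b)/14 .$$

Summing (4.5) and inserting this bound gives

$$\tfrac{13}{14}b+15\bar\Delta+8\bar\Phi\le\tfrac{15}{14}a+48\eta_id .$$

Therefore $\bar\Delta+\bar\Phi\le a/4+2^{-i}d$ and $\bar\tau\le C(d+a)$. Since $a_i/4+2^{-i}d=a_{i+1}$, induction completes the proof. □

## 5 Hessian averages from few gradients

We now construct admissible estimates. The first lemma uses matrix–vector products, and the second produces such products from gradients.

**Lemma 5.1** (Randomly truncated Cholesky estimator). *Let $0\prec K\preceq2\kappa I$ be accessible through products with standard Gaussian vectors. One can compute a random matrix $\hat K$ with*

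$$0\preceq\hat K\preceq\kappa K,\qquad\mathbb E\hat K=K,\qquad\mathbb E\|\hat K\|_{\mathrm F}^2\le11\kappa\operatorname{tr}K,$$

*using at most $3+\kappa^{-1}(d+\operatorname{tr}K)\log(e\kappa)$ products in expectation.*

*Proof.* Let $\hat\tau$ be the average of $\omega^\top K\omega$ over three independent Gaussian probes, and set $n=(d+\hat\tau)/\kappa$. The ratio $\hat\tau/\operatorname{tr}K$ is a convex combination of $\chi_3^2/3$ variables, and $\mathbb E[1/\chi_3^2]=1$. Hence

$$\mathbb En=(d+\operatorname{tr}K)/\kappa,\qquad\mathbb E[1/n]\le3\kappa/\operatorname{tr}K. \tag{5.1}$$

With fresh probes $\omega_1,\dots,\omega_d$, define

$$K_0=K,\qquad B_r=\frac{K_{r-1}\omega_r\omega_r^\top K_{r-1}}{\omega_r^\top K_{r-1}\omega_r},\qquad K_r=K_{r-1}-B_r. \tag{5.2}$$

By induction,

$$x^\top K_rx=\min\{(x-w)^\top K(x-w):w\in\operatorname{span}(\omega_1,\dots,\omega_r)\}. \tag{5.3}$$

So almost surely the recursion is well defined, $K_r\succeq0$, and $\sum_{r\le d}B_r=K$. The matrices $B_1,\dots,B_r$ can be computed from $K\omega_1,\dots,K\omega_r$.

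Let $R=\min(d,\lfloor n/u\rfloor)$, where $u$ is independent and uniform on $(0,1)$. Then $q_r:=\mathbb P(R\ge r\mid n)=\min(1,n/r)\ge1/\kappa$ for $r\le d$. Output

$$\hat K=\sum_{r\le R}B_r/q_r .$$

This is unbiased and lies between $0$ and $\kappa K$. The cost bound follows from (5.1) and

$$\mathbb E[R\mid n]\le\int_0^d\min(1,n/x)\,dx\le n\log(e\kappa).$$

Because $\langle B_r,B_s\rangle\ge0$ and $1/q_r\le1+r/n$, averaging over $u$ gives

$$\mathbb E_u\|\hat K\|_{\mathrm F}^2=\sum_{r,s}\frac{\langle B_r,B_s\rangle}{q_{\min(r,s)}}\le\|K\|_{\mathrm F}^2+\frac1n\sum_{j=0}^{d-1}\|K_j\|_{\mathrm F}^2. \tag{5.4}$$

For $0\ne S\succeq0$, Cauchy–Schwarz and the Gaussian fourth-moment formula give

$$\mathbb E\frac{\omega^\top S^2\omega}{\omega^\top S\omega}\ge\frac{(\operatorname{tr}S^2)^2}{\operatorname{tr}S^2\operatorname{tr}S+2\operatorname{tr}S^3}\ge\frac{\|S\|_{\mathrm F}^2}{3\operatorname{tr}S}.$$

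Taking $S=K_j$ yields $\mathbb E\|K_j\|_{\mathrm F}^2\le3\operatorname{tr}K\cdot\mathbb E\operatorname{tr}B_{j+1}$. The last sum in (5.4) therefore has expectation at most $3(\operatorname{tr}K)^2$, and it is independent of $n$. Now use (5.1) and $\|K\|_{\mathrm F}^2\le2\kappa\operatorname{tr}K$. □

Finite differences at a fixed scale need not be close to linear in the probe, since $\nabla^2V$ may oscillate at that scale. A bounded Hessian cannot oscillate appreciably at many scales, however.

**Lemma 5.2** (Differentiation at a random scale). *Let $U\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2U\|_{\mathrm{op}}\le2\kappa$. Let $Z,\omega$ be standard Gaussian and $j$ uniform on $\{1,\dots,J\}$, all independent. Put $\varrho=1-2^{-j}$ and $Z'=\varrho Z+\sqrt{1-\varrho^2}\,\omega$, and define*

$$y(\omega)=\frac{\nabla U(Z')-\nabla U(Z)}{\sqrt{1-\varrho^2}},\qquad H=\mathbb E[\nabla^2U(Z')\mid Z,j].$$

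*Then $\mathbb EH=\mathbb E\nabla^2U(Z)$ and $\mathbb E|y(\omega)-H\omega|^2\le32\kappa^2d/J$.*

*Proof.* The first claim holds because $Z'$ is standard Gaussian. Fix $j$. Integration by parts gives $\mathbb E[y\omega^\top\mid Z]=H$, so

$$\mathbb E|y-H\omega|^2=\mathbb E|y|^2-\mathbb E\|H\|_{\mathrm F}^2.$$

Expand a coordinate $f$ of $\nabla U$ into Hermite components $f_i$ of degree $i$. Its contribution to this difference is $\sum_{i\ge1}w_i\|f_i\|_{L^2}^2$, where

$$w_i=\frac{2(1-\varrho^i)}{1-\varrho^2}-i\varrho^{2(i-1)}.$$

Write $s=2^{-j}$. The first term is at most $\min\{i(1+s),2/s\}$, and the subtracted term is at least $i\{1-2(i-1)s\}$. Thus $w_i\le2i\min\{is,1/(is)\}$, and the sum of these bounds over $j\ge1$ is at most $8i$. Since $\sum_ii\|f_i\|_{L^2}^2=\mathbb E|\nabla f|^2$, the errors summed over all scales total at most $8\,\mathbb E\|\nabla^2U\|_{\mathrm F}^2\le32\kappa^2d$. □

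*Proof of Theorem 2.2.* Fix a state and put $U(z)=V(\mu+Az)$, so that $\Sigma\preceq\nabla^2U\preceq\kappa\Sigma\preceq2\kappa I$. Take $\hat m=\nabla V(\mu+AZ)$. The objective is $\kappa$-smooth in $\mu$, so $|m|^2\le2\kappa\Delta$. The Gaussian Poincaré inequality then gives

$$\mathbb E|\hat m|^2\le|m|^2+\mathbb E\|\nabla^2V\,A\|_{\mathrm F}^2\le2\kappa\Delta+\kappa\tau .$$

*Hessian queries.* The estimate $\hat G=\nabla^2U(Z)$ is unbiased and satisfies $\mathbb E\|\hat G-I\|_{\mathrm F}^2\le2\kappa\tau+d$. One query therefore gives an admissible pair.

*Gradient queries.* Draw $Z$ and $j$ as in Lemma 5.2 and put $K=H-\Sigma/2$. Then $(2\kappa^2)^{-1}I\preceq K\preceq2\kappa I$. With exact products, Lemma 5.1 would produce $\hat K$ in the compact convex set

$$\mathcal C=\{S:0\preceq S\preceq(\kappa^2-\tfrac12)\Sigma\}.$$

The matrix $\Sigma/2+\hat K$ would have mean $G$, and its mean squared distance from $I$ would be at most $22\kappa\tau+2d$.

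Run the same procedure, with the same random variables, using $y(\omega)-\Sigma\omega/2$ in place of $K\omega$. Each product costs one new gradient. Replace a negative $\hat\tau$ by zero, return zero if a denominator vanishes, and project the result onto $\mathcal C$. Denote the resulting quantities by $n',R',\hat K'$. We claim that, as $J\to\infty$,

$$\mathbb E\|\hat K'-\hat K\|_{\mathrm F}^2\to0\quad\text{and}\quad\mathbb P(R'\ne R)\to0, \tag{5.5}$$

uniformly over $V\in\mathcal V_{d,\kappa}$ and over states.

Indeed, by Lemma 5.2 the errors in all $d+3$ possible products tend to zero in probability, uniformly. Hence $n'-n\to0$ in probability. Given the probes, $Z$, and $j$, the probability of $R'\ne R$ is at most $d|n'-n|$. Outside an event of arbitrarily small probability depending only on the probes, their norms are bounded and the Gram determinant of $\omega_1,\dots,\omega_d$ is bounded below. By (5.3) and the lower bound on $K$, the denominators in (5.2) are then uniformly bounded below. The recursion is consequently uniformly continuous in the products near their exact values. The weights $1/q_r$ are uniformly continuous in $n\ge d/\kappa$. This proves convergence in probability, and (5.5) follows because $\mathcal C$ is uniformly bounded.

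For $J$ large enough in terms of $d,\kappa,h$, the pair $(\hat m,\Sigma/2+\hat K')$ is thus $h$-admissible. Its expected number of queries is at most

$$C+\kappa^{-1}(d+\tau)\log(e\kappa). \tag{5.6}$$

*Value queries.* Forward differences with increment $s$ give a gradient with error at most $\kappa s\sqrt d$ from $d+1$ values. Choosing $s$ small after $J$ preserves (5.5) and admissibility. The cost (5.6) is multiplied by $d+1$.

*Total cost.* Run $i_*$ epochs, where $i_*$ is least with $2^{i_*}\ge60d/\varepsilon$. Since $d/\varepsilon\ge\log(e\kappa)$, we have $a_{i_*}\le5\cdot2^{-i_*}d\le\varepsilon/12$. By Proposition 4.3 and Markov's inequality, $\Delta\le\varepsilon$ with probability at least $11/12$. The number of steps is at most $C\kappa d/\varepsilon$, which bounds $Q_2$. The expected number of gradient queries is at most

$$C\sum_{i<i_*}2^i\{\kappa+(d+a_i)\log(e\kappa)\}\le\frac{Cd\{\kappa+d\log(e\kappa)\}}{\varepsilon}.$$

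Aborting at twelve times this bound loses probability at most $1/12$. This proves the bound on $Q_1$, and the bound on $Q_0$ follows in the same way. □

## 6 Hidden quadratic forms and the cost of dimension

This section proves Theorem 2.3. We begin with two reductions that are also used in Section 7.

Each lower bound draws a random smooth even potential, which lies in the required class on a *good event* of probability at least $0.99$. On inputs outside the class, extend the algorithm arbitrarily, keeping its query budget. After fixing the random seed, it suffices to show that a deterministic algorithm has probability at most $1/2$ of succeeding while the good event holds. For even $V$ we have $\mu_*=0$, and we abbreviate $\Gamma(\Sigma)=\Gamma(0,\Sigma)$.

**Lemma 6.1** (Reduction to covariances). *Let $\mathcal K\subset\{\frac12I\preceq\Sigma\preceq I\}$ be compact and nonempty. From any output $\hat\rho$ one can select $\hat\Sigma\in\mathcal K$, without further queries, so that $\|\hat\Sigma-\Sigma_*\|_{\mathrm F}\le6\sqrt\varepsilon$ whenever $\mu_*=0$, $\Sigma_*\in\mathcal K$, and $W_2^2(\hat\rho,\rho_*)\le2\varepsilon$.*

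*Proof.* Choose $\mathcal N(0,\hat\Sigma)$ nearest to $\hat\rho$ in $W_2$. It lies within $2\sqrt{2\varepsilon}$ of $\rho_*$. The distance between these two centered Gaussians equals $\|\hat\Sigma^{1/2}-B\|_{\mathrm F}$ for some $B$ with $BB^\top=\Sigma_*$. Both matrices have operator norm at most one, so $\|\hat\Sigma-\Sigma_*\|_{\mathrm F}\le2\|\hat\Sigma^{1/2}-B\|_{\mathrm F}$. □

In this section take $\mathcal K=\{\frac12I\preceq\Sigma\preceq I\}$. On this set, inversion and the square root are Lipschitz in Frobenius norm with absolute constants.

Let $p$ be the least even integer with $p\ge32\lambda$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[1/4,2]$ and is supported in $[1/8,4]$. For $\Theta\in\mathrm{Sym}(d)$ and $W\in(\mathbb R^d)^{\otimes p}$, define

$$\phi_{\Theta,W}(x)=\chi(|x|^2/d)\,|x|^2\,\{\langle\Theta,u^{\otimes2}\rangle+\langle W,u^{\otimes p}\rangle\},\qquad u=x/|x|. \tag{6.1}$$

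Let $\Theta/\sigma$ and $W/\varsigma$ be independent standard Gaussians in their spaces, where

$$\sigma=C_0\sqrt\varepsilon/d,\qquad\varsigma=c_0/(p^3\sqrt d).$$

The absolute constants $c_0\le1\le C_0$ are chosen below, and $d_0$ is chosen last. The random potential is

$$V(x)=\tfrac34|x|^2+\phi_{\Theta,W}(x).$$

Write $\mathcal G_\Sigma(\Theta,W)=\mathbb E_{\mathcal N(0,\Sigma)}\nabla^2\phi_{\Theta,W}$. This is linear in $(\Theta,W)$.

**Lemma 6.2** (Curvature and averages). *For small $c_0$, we have $V\in\mathcal V_{d,2}$ with probability at least $0.99$. For all $\Sigma\in\mathcal K$, $B\in\mathrm{Sym}(d)$, and $W'\in(\mathbb R^d)^{\otimes p}$,*

$$\|\mathcal G_\Sigma(B,W')-2B\|_{\mathrm F}\le\tfrac12\|B\|_{\mathrm F}+\frac{\sigma}{2\varsigma}\|W'\|_{\mathrm F}. \tag{6.2}$$

*Proof.* Let $\|W\|_{\mathrm{inj}}$ be the norm of $W$ as a $p$-linear form. After the substitution $x=\sqrt d\,y$, the chain rule on $\{1/8\le|y|^2\le4\}$ gives

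$$\sup_x\|\nabla^2\phi_{\Theta,W}(x)\|_{\mathrm{op}}\le C(\|\Theta\|_{\mathrm{op}}+p^2\|W\|_{\mathrm{inj}}).$$

The norm $\|W\|_{\mathrm{inj}}$ is at most twice the maximum over a product of $1/(2p)$-nets of the sphere, which has at most $(1+4p)^{dp}$ points. A union bound, and the same argument for $\Theta$, give $\|W\|_{\mathrm{inj}}\le C\varsigma p\sqrt d$ and $\|\Theta\|_{\mathrm{op}}\le C\sigma\sqrt d$ with probability at least $0.99$. For small $c_0$ and large $d$, the perturbation then has Hessian norm at most $1/2$. This proves the first claim.

Let $X=AZ$ with $A=\Sigma^{1/2}$. Two integrations by parts give

$$\mathbb E\nabla^2g(X)=A^{-1}\mathbb E[g(X)(ZZ^\top-I)]A^{-1}. \tag{6.3}$$

The function $g(x)=\phi_{B,0}(x)-x^\top Bx$ is bounded by $\|B\|_{\mathrm F}|x|^2$. It vanishes at $X$ outside an event of probability $2e^{-cd}$. By (6.3) and Cauchy–Schwarz,

$$\|\mathcal G_\Sigma(B,0)-2B\|_{\mathrm F}\le Cd^2e^{-cd}\|B\|_{\mathrm F}.$$

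Next let $X'$ be an independent copy of $X$. On the support of the cutoff, $|X|^2$ and $\|ZZ^\top-I\|_{\mathrm F}$ are $O(d)$, and $|X|^2\ge d/8$. By (6.3), the squared Hilbert–Schmidt norm of the map $W'\mapsto\mathcal G_\Sigma(0,W')$ is at most

$$Cd^4\,\mathbb E\big[(8|X^\top X'|/d)^p\,\mathbf 1_{\{|X'|^2\le4d\}}\big]\le Cd^4(Cp/d)^{p/2}.$$

The last step uses that, given such an $X'$, the variable $X^\top X'$ is Gaussian with variance at most $4d$. The assumption $\varepsilon\ge e^{-\sqrt d}$ gives $Cp\le\sqrt d$ for large $d$. The map therefore has norm at most $Cd^2d^{-p/8}\le Cd^2(\varepsilon/d)^4$. Since $\sigma/\varsigma\ge\sqrt{\varepsilon/d}$, (6.2) follows. □

Thus Gaussian averages detect the quadratic form and nearly ignore the polynomial. The next lemma shows that queries cannot tell the two apart. It needs no separation between the query points.

**Lemma 6.3** (Interpolation at arbitrary nodes). *Fix $N$ queries of order $k\le2$. There is a linear map $\mathcal J:\mathrm{Sym}(d)\to(\mathbb R^d)^{\otimes p}$ with*

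$$\|\mathcal J\|_{\mathrm{HS}}^2\le3Nd^k$$

*such that, for every $B$, all these queries return zero on $\phi_{B,-\mathcal JB}$. For $k=1$, each query may include one Hessian–vector product.*

*Proof.* Queries at the origin can be ignored, since (6.1) vanishes near it. Write $p=2r-2$ and $\psi(x)=(x/|x|)^{\otimes r}$. Let $E\subset(\mathbb R^d)^{\otimes r}$ be spanned by the derivatives of $\psi$ of order at most $k$ at the query points. For a Hessian–vector product in direction $w$, also include $\partial_i\partial_w\psi$ for $i\le d$. In every case $\dim E\le3Nd^k$.

Let $\Pi$ be the orthogonal projection onto $E$, viewed as a tensor of order $2r$. Define $\mathcal JB$ by contracting its first two indices with $B$. Then

$$\|\mathcal J\|_{\mathrm{HS}}^2\le\|\Pi\|_{\mathrm F}^2=\dim E.$$

Since $|u|=1$,

$$\langle B,u^{\otimes2}\rangle-\langle\mathcal JB,u^{\otimes p}\rangle=\big\langle B\otimes u^{\otimes(r-2)},\,(I-\Pi)\psi(x)\big\rangle .$$

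Every queried derivative of $(I-\Pi)\psi$ vanishes by construction. The Leibniz rule gives the same for $\phi_{B,-\mathcal JB}$. □

*Proof of Theorem 2.3.* Put $\bar d=d(d+1)/2$, and suppose that

$$3Nd^k\le\frac{\bar d\,\varsigma^2}{2\sigma^2}. \tag{6.4}$$

The right side is at least $c\lambda^{-6}d^3/\varepsilon$. It suffices to show that an algorithm with this budget fails.

Each answer is an affine function of the standard Gaussian vector $\xi=(\Theta/\sigma,W/\varsigma)$, and that function is determined by the earlier answers. Apply Gaussian conditioning one query at a time. Given the transcript, $\xi$ is then a fixed vector plus a standard Gaussian on the common kernel $\mathcal N$ of the observed linear maps.

Fix the transcript, which also fixes $\hat\Sigma\in\mathcal K$. By Lemma 6.3 and (6.4), there is a subspace $\mathcal B\subset\mathrm{Sym}(d)$ of dimension at least $\bar d/2$ on which $\|\mathcal JB\|_{\mathrm F}\le(\varsigma/\sigma)\|B\|_{\mathrm F}$. For $B\in\mathcal B$, the vector $(B/\sigma,-\mathcal JB/\varsigma)$ lies in $\mathcal N$ and has norm at most $\sqrt2\|B\|_{\mathrm F}/\sigma$. By (6.2),

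$$\|\mathcal G_{\hat\Sigma}(B,-\mathcal JB)\|_{\mathrm F}\ge\|B\|_{\mathrm F}.$$

Hence $\Gamma(\hat\Sigma)=\frac32I+\mathcal G_{\hat\Sigma}(\Theta,W)$ is conditionally Gaussian, and its covariance has at least $\bar d/2$ eigenvalues that are at least $\sigma^2/2$. By Anderson's inequality, every matrix $\hat\Gamma$ determined by the transcript satisfies

$$\mathbb P\big\{\|\Gamma(\hat\Sigma)-\hat\Gamma\|_{\mathrm F}^2\le\sigma^2\bar d/8\big\}\le\mathbb P\big\{\chi^2_{\lceil\bar d/2\rceil}\le\bar d/4\big\}\le e^{-cd^2}. \tag{6.5}$$

Note that $\sigma^2\bar d/8\ge C_0^2\varepsilon/16$.

Now suppose that $V\in\mathcal V_{d,2}$ and the algorithm succeeds. Then $\Sigma_*\in\mathcal K$, and Lemma 6.1 applies. Write $\hat A=\hat\Sigma^{1/2}$ and $A_*=\Sigma_*^{1/2}$. Since $\Gamma(\Sigma)A=\mathbb E[\nabla V(AZ)Z^\top]$, Bessel's inequality gives

$$\|\Gamma(\hat\Sigma)\hat A-\Gamma(\Sigma_*)A_*\|_{\mathrm F}\le\|\nabla V(\hat AZ)-\nabla V(A_*Z)\|_{L^2}\le2\|\hat A-A_*\|_{\mathrm F}.$$

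Together with $\Gamma(\Sigma_*)=\Sigma_*^{-1}$, this implies $\|\Gamma(\hat\Sigma)-\hat\Sigma^{-1}\|_{\mathrm F}\le C_1\sqrt\varepsilon$ for an absolute $C_1\ge1$. Choose $C_0=4C_1$ and apply (6.5) with $\hat\Gamma=\hat\Sigma^{-1}$. Success on the good event has probability at most $e^{-cd^2}<1/2$. □

*Proof of Corollary 2.5.* For the first claim, apply (6.5) with $\hat\Sigma=I$ and with $\hat\Gamma$ the estimate. The second is Theorem 2.3 for an algorithm making $nT$ queries. □

## 7 Hidden slabs and the cost of conditioning

This section proves Theorem 2.4. The potential has large curvature outside many rarely violated slabs, and a radial wall prevents distant queries from exposing them.

With small absolute constants $c_1,c_2\le1$, chosen in this order and before $d_0$, set

$$\beta=\frac{c_1\kappa}{L^5},\qquad M=\Big\lfloor\frac{c_2d^2}{L^{11}\varepsilon}\Big\rfloor,\qquad e^{t^2/2}=\frac{M\kappa}{d},\qquad q=\frac{e^{-t^2/2}}{t}.$$

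Since $d\ge L^{12}$ and $L\ge\log d$ is large, we have $M\ge d$, $\log M\le2L$, and $1\le t^2\le2L$. Also

$$\beta Mq/d=\beta/(\kappa t)\le L^{-5}. \tag{7.1}$$

Put $R_i=\sqrt d\,(1+i/L)$ for $i=1,2,3$. Choose three smooth functions:

- $g$ is even, vanishes on $[-t,t]$, and satisfies $0\le g''\le1$, with $g''(s)=1$ for $|s|\ge t+1/t$.
- $\theta$ takes values in $[0,1]$, equals one on $[0,R_2]$, vanishes on $[R_3,\infty)$, and satisfies $|\theta'|\le CL/\sqrt d$ and $|\theta''|\le CL^2/d$.
- $\Omega$ vanishes on $[0,R_1]$ and satisfies $0\le\Omega''\le\kappa/4$, with $\Omega''=\kappa/4$ beyond $(R_1+R_2)/2$.

Let $a_1,\dots,a_M$ be independent and uniform on the unit sphere, and define

$$V(x)=\tfrac12|x|^2+\theta(|x|)V_0(x)+\Omega(|x|),\qquad V_0(x)=\beta\sum_{j=1}^Mg(a_j^\top x).$$

Call $j$ *active* at $x$ if $|a_j^\top x|\ge t$. The spherical cap bound gives, for $0<|x|\le R_3$,

$$\mathbb P(|a_j^\top x|\ge t)\le2e^{-dt^2/(2|x|^2)}\le Ce^{-t^2/2}. \tag{7.2}$$

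**Lemma 7.1** (Good event). *For small $c_1$, with probability at least $0.99$ we have $V\in\mathcal V_{d,\kappa}$ and $\|\sum_ja_ja_j^\top\|_{\mathrm{op}}\le CM/d$.*

*Proof.* For a unit vector $w$, the even moments of $\sqrt d\,a_j^\top w$ are at most the Gaussian ones. So $\mathbb E\exp\{d(a_j^\top w)^2/4\}\le\sqrt2$. A $1/4$-net of the sphere gives, for each fixed index set $S$ and each $z>0$,

$$\mathbb P\Big\{\Big\|\sum_{j\in S}a_ja_j^\top\Big\|_{\mathrm{op}}>8z/d\Big\}\le9^d2^{|S|/2}e^{-z}. \tag{7.3}$$

Taking all indices and $z=CM$ proves the operator-norm bound.

We next use the relative Vapnik–Chervonenkis inequality [3, Theorem 5.1] in the following form. For $M$ independent points in $\mathbb R^d$ with law $P$, with probability at least $0.999$, every half-space $\mathsf H$ contains at most $2MP(\mathsf H)+Cd\log M$ of them. By (7.2), at most $CdL$ indices are then active at any point of the ball $\{|x|\le R_3\}$. There are at most $e^{CdL^2}$ index sets of size at most $CdL$. Applying (7.3) to all of them gives $\|\nabla^2V_0\|_{\mathrm{op}}\le C\beta L^2$ throughout the ball.

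Since $V_0$ and its gradient vanish at the origin, $|\nabla V_0|\le C\beta L^2\sqrt d$ and $|V_0|\le C\beta L^2d$ on the ball. Hence, everywhere,

$$\|\nabla^2(\theta V_0)\|_{\mathrm{op}}\le C\beta L^4=Cc_1\kappa/L .$$

The Hessian of $\Omega(|x|)$ has eigenvalues $\Omega''(|x|)$ and $\Omega'(|x|)/|x|$. They lie in $[0,\kappa/4]$ and are at least $c\kappa/L$ when $|x|\ge R_2$. For $|x|\le R_2$, the function $\theta V_0=V_0$ is convex. For small $c_1$ we conclude that $I\preceq\nabla^2V\preceq(1+\kappa/2)I\preceq\kappa I$. □

Let $\mathfrak q(s)=\mathbb Eg''(\sqrt s\,\zeta)$ for a scalar standard Gaussian $\zeta$. In this section put

$$\mathcal K=\{(1-1/L)I\preceq\Sigma\preceq I\},\qquad\widetilde\Gamma(\Sigma)=I+\beta\sum_{j=1}^M\mathfrak q(a_j^\top\Sigma a_j)\,a_ja_j^\top .$$

Gaussian tail estimates and $1\le t^2\le2L$ give

$$\mathfrak q(s)\le q\quad(0<s\le1),\qquad\mathfrak q(s)\ge cq,\quad|\mathfrak q'(s)|\le Ct^2q\quad(1-1/L\le s\le1). \tag{7.4}$$

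For the derivative, use $\mathfrak q'(s)=(2s)^{-1}\mathbb E[g''(\sqrt s\,\zeta)(\zeta^2-1)]$.

**Lemma 7.2** (A successful output predicts the slab sum). *On the good event, $\Sigma_*\in\mathcal K$. If also $\hat\Sigma\in\mathcal K$ and $\|\hat\Sigma-\Sigma_*\|_{\mathrm F}\le6\sqrt\varepsilon$, then*

$$\|\widetilde\Gamma(\hat\Sigma)-\hat\Sigma^{-1}\|_{\mathrm F}\le C\sqrt\varepsilon. \tag{7.5}$$

*Proof.* We know that $\Sigma_*\preceq I$. Thus $\rho_*\{|x|>R_1\}\le e^{-d/(2L^2)}\le e^{-L^{10}/2}$. The matrices $\nabla^2V$ and $I+\nabla^2V_0$ agree for $|x|\le R_1$. Elsewhere their Frobenius distance is at most $\sqrt d(\kappa+\beta M)\le e^{CL}$. Therefore

$$\|\Sigma_*^{-1}-\widetilde\Gamma(\Sigma_*)\|_{\mathrm F}\le e^{-L}\le\sqrt\varepsilon .$$

By (7.1), (7.4), and Lemma 7.1, $\widetilde\Gamma(\Sigma_*)\preceq(1+CL^{-5})I$. This gives $\Sigma_*\in\mathcal K$.

For symmetric $B$,

$$\sum_j(a_j^\top Ba_j)^2\le\sum_j|Ba_j|^2\le CM\|B\|_{\mathrm F}^2/d .$$

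By Cauchy–Schwarz and (7.4), the derivative of $\widetilde\Gamma$ on the convex set $\mathcal K$ has norm at most $C\beta t^2qM/d\le CL^{-4}$. Inversion is also Lipschitz on $\mathcal K$, so (7.5) follows. □

*Proof of Theorem 2.4.* Strengthen the oracle. At a point with $|x|\le R_3$, it reveals $(j,a_j)$ for every active $j$. This determines the germ of $V$ at $x$. At other points the germ does not depend on the directions.

Suppose that the algorithm makes $N\le c_3e^{t^2/2}$ queries. This threshold is at least $cL^{-11}\kappa d/\varepsilon$. By (7.2), for small $c_3$ the caps $\{a:|a^\top x|\ge t\}$ of the queries in the ball have measures summing to at most $1/100$.

By induction over the queries, the unrevealed directions are conditionally independent and uniform on the complement of the caps queried so far. Each direction is therefore revealed with probability at most $1/99$. With probability at least $0.97$, a number $M'\ge M/2$ of directions remain unrevealed.

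Condition on such a transcript, and let $\hat\Sigma\in\mathcal K$ be given by Lemma 6.1. Then $\widetilde\Gamma(\hat\Sigma)-\hat\Sigma^{-1}$ is a known matrix plus

$$\beta q\sum_{j=1}^{M'}Y_j,\qquad Y_j=q^{-1}\mathfrak q(a_j^\top\hat\Sigma a_j)\,a_ja_j^\top,$$

after relabeling the unrevealed directions. The $Y_j$ are i.i.d., and $c\le\|Y_j\|_{\mathrm F}\le1$ by (7.4). The conditional density of $a_j$ with respect to the uniform law is at most two. Hence

$$\mathbb E\langle Y_j,B\rangle^2\le2\|B\|_{\mathrm F}^2/d,\qquad\text{and in particular}\qquad\|\mathbb EY_j\|_{\mathrm F}^2\le2/d.$$

Let $D_j=Y_j-Y_j'$, where the $Y_j'$ are independent copies. The $D_j$ are centered and bounded, with $\mathbb E\|D_j\|_{\mathrm F}^2\ge c$ and $\mathbb E\langle D_1,D_2\rangle^2\le C/d$. Thus $\|\sum_jD_j\|_{\mathrm F}^2$ has mean at least $cM$ and variance at most $CM+CM^2/d$. Chebyshev's inequality gives, for a small absolute $c_4$ and every matrix $y$,

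$$\mathbb P\Big\{\Big\|\sum_jY_j-y\Big\|_{\mathrm F}\le c_4\sqrt M\Big\}^2\le\mathbb P\Big\{\Big\|\sum_jD_j\Big\|_{\mathrm F}\le2c_4\sqrt M\Big\}\le\frac Cd .$$

Finally,

$$(\beta q)^2M=\frac{\beta^2d^2}{\kappa^2t^2M}\ge\frac{c_1^2}{2c_2}\,\varepsilon .$$

For small $c_2$, (7.5) therefore has unconditional probability at most $0.03+C/\sqrt d<1/2$. By Lemmas 6.1 and 7.2, success on the good event implies (7.5). This completes the proof. □

## 8 Related work and positioning

We compare the results with earlier complexity bounds and identify the techniques we have adapted.

Gaussian SVGD was developed in [15], and its exact-moment particle theory for strongly log-concave targets is in [1]. Nonasymptotic guarantees with estimated moments include the Bures–Wasserstein methods of Lambert et al. [14] and Diao et al. [7], and the black-box analysis of Domke, Garrigos, and Gower [8]. Kim et al. [13] obtain the leading term $\kappa d/\varepsilon$ in squared Wasserstein distance using Hessian samples. We do not claim that leading order as new. To our knowledge, the additive dependence $d(d+\kappa)$ for gradients is new.

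The closest lower bound is due to Park, Jang, and Chen [19]. They allow derivatives of any fixed order and prove that $\kappa\exp[-C(\log\kappa)^{3/4}]$ queries are needed at a fixed accuracy. Their construction uses a hidden region that a query reaches with probability $\kappa^{-1+o(1)}$, a principle that Section 7 shares. Theorem 2.4 adds the factor $d/\varepsilon$ and has only logarithmic losses. Theorem 2.3 is a separate obstruction, present at $\kappa=2$. Lower bounds for the related problems of sampling and computing normalizing constants appear in [6] and [10].

The precision update (4.4) is the usual natural-gradient update [12]. Its continuous-time version is studied in [5]. Lemma 5.1 combines low-rank deflation of positive matrices [16], a trace-decrease estimate in the style of randomly pivoted Cholesky [4], and randomized truncation [21]. Lemma 5.2 is a Gaussian form of quantitative differentiation in the spirit of Dorronsoro [9].

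Gaussian priors with adaptive linear observations are classical in information-based complexity [22]. Lemma 6.3 was inspired by Vybíral's Schur product inequality [23] and its use for quadrature lower bounds [11]. Here we need derivative data and a Hilbert–Schmidt bound over all quadratic forms at once. Random polytopes and slabs have served as extremal or hard examples in Nazarov [17] and in Rademacher and Vempala [20].

## 9 Implications and limitations

The exponential convergence of exact-moment dynamics does not carry over to worst-case query cost in high dimension. At fixed conditioning and polynomially small error, no kernel, cubature rule, control variate, or adaptive design improves on the order $d^2/\varepsilon$ for gradients.

Variational inference is often chosen as a cheaper substitute for sampling. At $\kappa=2$ and $\varepsilon=1$, finding the optimal full-covariance Gaussian takes order $d^2$ gradient queries. Drawing one approximate sample from the same target takes $\widetilde O(\sqrt d)$ queries [2], and a recent preprint reports $d^{o(1)}$ [18]. The size of the output does not explain this gap, since $d$ gradients identify a Gaussian target exactly.

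The lower bounds are asymptotic in $d$, and their logarithmic powers are not optimized. They do not cover fixed dimension with $\varepsilon\to0$, structured targets, or restricted covariance families. The gradient-only algorithm uses extremely small finite-difference scales and relies on exact answers. When Hessian–vector products are available, Lemma 5.1 applies directly and this device is unnecessary. The optimal joint dependence on $d$ and $\kappa$ for value queries remains open.

## 10 Conclusion

Under Hessian bounds alone and in the high-dimensional range of Theorem 2.1, Gaussian variational inference costs $d(d+\kappa)/\varepsilon$ gradient queries or $d\kappa/\varepsilon$ higher-order queries, up to logarithms. At fixed conditioning and polynomially small error, the exact orders are $d^3/\varepsilon$, $d^2/\varepsilon$, and $d/\varepsilon$ for values, gradients, and Hessians. These rates measure the work contained in the Gaussian averages that exact-moment particle dynamics take as given.

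## References

[1] Uniform-in-time particle convergence for projected Gaussian SVGD. AI-generated manuscript from the research pipeline of C. Liu and H. Li.

[2] J. M. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *Journal of the ACM*, 71(3), 2024.

[3] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[4] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78, 2025.

[5] Y. Chen, D. Z. Huang, J. Huang, S. Reich, and A. M. Stuart. Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance. arXiv:2302.11024, 2023.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71(4), 2024.

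[7] M. Z. Diao, K. Balasubramanian, S. Chewi, and A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. In *International Conference on Machine Learning*, 2023.

[8] J. Domke, G. Garrigos, and R. Gower. Provable convergence guarantees for black-box variational inference. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

[9] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95:21–31, 1985.

[10] R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In *Symposium on Theory of Computing*, 2020.

[11] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, 65, 2021.

[12] M. E. Khan and H. Rue. The Bayesian learning rule. *Journal of Machine Learning Research*, 24, 2023.

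[13] K. Kim, Q. Fu, Y.-A. Ma, J. R. Gardner, and T. Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. Preprint, 2026.

[14] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet. Variational inference via Wasserstein gradient flows. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

[15] T. Liu, P. Ghosal, K. Balasubramanian, and N. S. Pillai. Towards understanding the dynamics of Gaussian–Stein variational gradient descent. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

[16] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. In *Symposium on Simplicity in Algorithms*, 2021.

[17] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, Springer, 2003.

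[18] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[19] J. R. Park, U. Jang, and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

[20] L. Rademacher and S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. *Advances in Mathematics*, 219:1037–1069, 2008.

[21] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

[22] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[23] J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.
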